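\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\FFF}{\mathcal{F}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\title{Winsorizing regressors and the price of\\ distribution-free efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Inductive Venn--Abers regressors remain valid for unbounded labels
  because they are judged on a Winsorized test label,
  which rarely differs from the true one.
  We show that Winsorization can also guarantee predictive efficiency,
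  and we find how much of it is needed.
  Given a class $\FFF$ of real-valued functions and $k$ IID examples,
  we ask for a regressor whose mean squared error on the Winsorized label
  is at most that of the best function in $\FFF$ on the true label,
  for every distribution and up to an arbitrarily small tolerance.
  This is possible with a vanishing probability of Winsorization
  if and only if a combinatorial dimension $d$ of $\FFF$ is finite,
  and then the smallest such probability is $d/k$ up to logarithmic factors.
  No bounds or moment conditions are imposed on the labels, objects, or functions.
  Finite pseudo-dimension is sufficient but not necessary.
  We also show that this kind of efficiency is incompatible, in the worst case,
  with short perfectly calibrated regression intervals.
\end{abstract}

\section{Introduction}

Our subject is regression estimation in the sense of \citet[Sect.~1.4]{Vapnik}.
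We are given a class $\FFF$ of functions and $k$ IID examples,
each consisting of an object and a real-valued label.
We would like to predict the label $Y$ of a new object $X$
with a mean squared error close to
\[
  R^*:=\inf_{f\in\FFF}\E(Y-f(X))^2.
\]
If nothing is known about the distribution,
this cannot be done even for the functions $f(x)=ax$.
Indeed, let $Y=aX$, where $X=1$ with probability $1/(2k)$ and $X=0$ otherwise.
Then $R^*=0$, but with probability at least $1/2$ the training set says nothing about $a$,
so the error of any regressor is an unbounded function of $a$.
The usual response is to assume bounds or moment conditions.

\citet{PV} met a similar obstacle when extending Venn--Abers predictors to unbounded labels,
and they responded differently.
They leave the distribution arbitrary
and state their guarantee for a Winsorized label $Y'$,
obtained by moving $Y$ into an interval that contains it with high probability.
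Their guarantee is one of validity, namely perfect calibration.
Their other requirement, predictive efficiency,
is studied only experimentally, with mixed results.

We ask whether Winsorization can guarantee efficiency as well.
That is, we look for a prediction $\hat Y$ and a Winsorized label $Y'$
such that, for every distribution,
\begin{equation}\label{eq:efficient}
  \Prob(Y'\ne Y)\le\epsilon
  \qquad\text{and}\qquad
  \E(Y'-\hat Y)^2\le R^*+\eta.
\end{equation}
The tolerance $\eta>0$ is arbitrarily small, and $\epsilon$ is not allowed to depend on it.
The whole cost of learning is thus paid in probability.
Since probability has no units, it makes sense to ask for one $\epsilon$
that serves all distributions.

Our main result, Theorem~\ref{thm:main}, determines the smallest such $\epsilon$
for every class $\FFF$, up to logarithmic factors.
There are only two possibilities.
If a combinatorial dimension $d$ of $\FFF$ is finite, the answer is about $d/k$.
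Otherwise $\epsilon$ stays above an absolute constant however large $k$ is.
The first case includes all classes of finite pseudo-dimension,
such as sparse linear functions
or ReLU networks of a fixed architecture with unrestricted weights.
Theorem~\ref{thm:conditional} makes the guarantee conditional on the training set
and lets the functions in $\FFF$ regularize the label too.
Theorem~\ref{thm:calibration} shows that efficiency conflicts
with the notion of validity used by Petej and Vovk.

\section{Comparisons with Literature}

For bounded labels and functions, agnostic learnability is characterized
by the fat-shattering dimension \citep{BLW,ABCH},
and finite pseudo-dimension gives an excess mean squared error
of order $1/k$ up to logarithms \citep{RST}.
For unbounded labels, the finite-sample guarantees of this kind that we know of
restrict the distribution.
\citet{Audibert} considers bounded functions and labels with bounded moments,
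and \citet{Mendelson} assumes an equivalence of norms.
The work closest to ours in its aims is \citet{MVZ}.
It allows any distribution of objects, treats linear and finite classes,
and shows that a bound on $\E(Y^2\mid X)$ is then both sufficient and necessary
for nontrivial bounds on the excess error.
\citet{TLSJ} study linear regression under conditional moment bounds of lower order.
We drop all such assumptions and pay for this by Winsorizing,
so our conclusions are not directly comparable with theirs.
For linear classes, \eqref{eq:efficient} is implicit
in a calculation of \citet{FW}; see Remark~\ref{rem:linear}.

Our dimension is modelled on the DS dimension of \citet{DS},
which characterizes multiclass learnability \citep{Brukhim}.
\citet{Attias} adapted it and related dimensions, one scale at a time,
to noiseless regression with labels in $[0,1]$.
We round the functions and consider all scales at once.

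Several of our tools are borrowed.
The combinatorial core is the recent bound for one-inclusion graphs
due to \citet{Pabbaraju}, who builds on \citet{HMMS};
we reproduce its short proof as Lemma~\ref{lem:lists}.
It is used in the one-inclusion predictor \citep{HLW,CP},
first to obtain a list of labels and then to choose from the list,
following the pattern of \citet{Brukhim}.
Weak prediction is turned into compression as in \citet{DMY}.
Building a finite set of experts from one sample and learning on another
is the approach of \citet{Hopkins} and \citet{Cohen}.
Our weights are those of the Prod algorithm \citep{CMS},
with predictions chosen as in defensive forecasting \citep{VTS}.
To our knowledge, the characterization itself is new,
as are the lower bound and the way in which an additive regret at an unknown scale
is converted into a probability of Winsorization.

\section{Winsorizing Regressors}

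The object space $\mathbf{X}$ is a standard Borel space.
The training examples $Z_i=(X_i,Y_i)$, $i=1,\dots,k$, and the test example $Z=(X,Y)$
are drawn independently from an unknown distribution $P$ on $\mathbf{X}\times\R$.
The class $\FFF$ consists of at least two measurable functions $\mathbf{X}\to\R$.
To ensure measurability, we assume that it has a countable subclass $\FFF^0$
such that each $f\in\FFF$ is the pointwise limit of a sequence in $\FFF^0$.
The letters $c$ and $C$ denote positive absolute constants.

\subsection{The price of efficiency}

A \emph{Winsorizing regressor} is a measurable, possibly randomized, procedure
that maps the training set and the test object
to a prediction $\hat Y\in\R$ and a radius $Q\in[0,\infty]$.
The \emph{Winsorized label} $Y'$ is the point of $[\hat Y-Q,\hat Y+Q]$ nearest to $Y$.
As in \citet{PV}, the interval is announced before the label is seen.
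Their interval runs between two order statistics of the calibration labels,
whereas ours follows the prediction.

We call the regressor \emph{$(\epsilon,\eta)$-efficient}
if \eqref{eq:efficient} holds for all $P$.
The \emph{price of efficiency} $\epsilon_k(\FFF)$ is the infimum of the $\epsilon$
such that an $(\epsilon,\eta)$-efficient regressor exists for every $\eta>0$.

\begin{remark}\upshape
  Efficiency has consequences for the true label.
  It implies that, for all $\lambda>0$ simultaneously,
  \begin{equation}\label{eq:truncated}
    \E\min\{(Y-\hat Y)^2,\lambda\}\le R^*+\eta+\lambda\epsilon.
  \end{equation}
  If the labels lie in $[C_*,C^*]$, projecting $\hat Y$ onto this interval
  therefore gives an ordinary excess error of at most $(C^*-C_*)^2\epsilon+\eta$.
  If $Y=f(X)+\xi$ with $f\in\FFF$, $\E(\xi\mid X)=0$, and $|\xi|\le\sigma$,
  then \eqref{eq:truncated} with $\lambda=4\sigma^2$ gives
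  \[
    \E\min\{(\hat Y-f(X))^2,\sigma^2\}\le4\sigma^2\epsilon+\eta,
  \]
  although the regressor does not know $\sigma$ and $f$ may be unbounded.
\end{remark}

\begin{remark}\upshape\label{rem:linear}
  Let $\FFF$ be a linear space of dimension $p$,
  let $\hat Y$ be the Least Squares prediction,
  and let $h$ be the leverage of the test object among all $k+1$ objects.
  Set $Q:=\infty$ with probability $(1-h)^2$ and $Q:=0$ otherwise.
  Since $(1-h)(Y-\hat Y)$ is the test residual of Least Squares
  fitted to all $k+1$ examples, exchangeability gives $\E(Y'-\hat Y)^2\le R^*$.
  Also $\Prob(Y'\ne Y)\le2\E h\le2p/(k+1)$.
  This is the calculation of \citet{FW}, and it depends on linearity.
\end{remark}

\subsection{The scale-free dimension}

A finite nonempty set $H\subseteq\Z^d$ is a \emph{wide cube} if,
for each $h\in H$ and each coordinate $i$,
there is $h'\in H$ that differs from $h$ only in coordinate $i$
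and satisfies $|h'_i-h_i|\ge10$.
The projection of a wide cube onto a subset of the coordinates is again a wide cube.
Write $[u]:=\lfloor u+1/2\rfloor$.
The \emph{scale-free dimension} $\dim\FFF$ is the supremum of the $d$ for which
\[
  \bigl\{([f(x_1)/\gamma],\dots,[f(x_d)/\gamma]):f\in\FFF\bigr\}
\]
contains a wide cube for some objects $x_1,\dots,x_d$ and some $\gamma>0$.
Since $\FFF$ has two elements, $\dim\FFF\ge1$.

\begin{proposition}\label{prop:examples}
  \begin{enumerate}
  \item
    If $\FFF$ is finite, $\dim\FFF\le\log_2|\FFF|$.
    If $\FFF$ has pseudo-dimension $p$, $\dim\FFF<5p$.
  \item
    There is a class with $\dim\FFF=1$
    whose fat-shattering dimension is infinite at every scale.
  \item
    The class of increasing functions $[0,1]\to[0,1]$ has $\dim\FFF=\infty$.
  \end{enumerate}
\end{proposition}

All proofs are collected in Appendix~\ref{app:proofs}.

\section{Efficiency}

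\begin{theorem}\label{thm:main}
  For every class $\FFF$ and every $k\ge2$, with $d:=\min\{\dim\FFF,k\}$,
  \[
    \frac{c\,d}{k\ln(\e k/d)}
    \le\epsilon_k(\FFF)\le
    \frac{C\,d\ln^4k}{k}.
  \]
  In particular, $\epsilon_k(\FFF)\to0$ if and only if $\dim\FFF<\infty$.
  The lower bound remains true if $Y'$ in \eqref{eq:efficient}
  may be any random variable, chosen with the knowledge of $P$.
\end{theorem}

By the last statement, no other way of regularizing the label
is better than Winsorization by more than logarithmic factors.
Proposition~\ref{prop:examples} shows that the theorem draws a different line
from the theory of bounded regression.
Uniform convergence is not needed, by its second part.
By its third part, no regressor is efficient, with a small $\epsilon$,
relative to all isotonic recalibrations of a base prediction in $[0,1]$.

In \eqref{eq:efficient} the functions in $\FFF$ are judged on the true label,
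and the second inequality is empty when $R^*=\infty$.
We can allow them some regularization too.
For $\theta\in[0,1]$, let $R_\theta(f)$ be the infimum of $\E(Y''-f(X))^2$
over all random variables $Y''$ with $\Prob(Y''\ne Y)\le\theta$,
and set $R^*_\theta:=\inf_{f\in\FFF}R_\theta(f)$.
Then $R^*_0=R^*$, and $R^*_\theta$ is finite for every $P$ when $\theta>0$.

\begin{theorem}\label{thm:conditional}
  Let $d:=\dim\FFF<\infty$, $k\ge2$, $\eta>0$, and $\theta\in[0,1]$.
  There is a Winsorizing regressor such that, for every $P$,
  with probability at least $1-k^{-2}$,
  \begin{align*}
    \Prob(Y'\ne Y\mid Z_1,\dots,Z_k)&\le C\left(\theta\ln k+\frac{d\ln^4k}{k}\right),\\
    \E\bigl((Y'-\hat Y)^2\mid Z_1,\dots,Z_k\bigr)&\le R^*_\theta+\eta.
  \end{align*}
\end{theorem}

Taking $\theta=d/k$, we see that the rate of Theorem~\ref{thm:main} is unchanged
if each competitor may discard the worst fraction $d/k$ of its own errors.

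\section{Algorithm}
\label{sec:algorithm}

One regressor gives both upper bounds; for Theorem~\ref{thm:main} we take $\theta=0$.
Let $d:=\dim\FFF<\infty$ and
\[
  n:=\lfloor k/4\rfloor,\qquad L:=\ln n,\qquad
  \alpha:=C_1\left(\theta L+dL^4/n\right),
\]
where $C_1$ is a large absolute constant.
We may assume that $\alpha\le1$ and that $n$ exceeds a large absolute constant,
since otherwise the claimed bounds on $\Prob(Y'\ne Y)$ exceed $1$ for a suitable $C$
and $Q:=0$ will do.
Take four disjoint parts $D_0,\dots,D_3$ of the training set, each of size $n$.

\subsection{A fixed scale}

The dimension enters only through the following lemma.

\begin{lemma}\label{lem:compression}
  There are an integer $\kappa\le CdL$ and a measurable way of assigning a prediction rule
  $g:\mathbf{X}\to\R$ to each $\gamma>0$ and each sequence in $(\mathbf{X}\times\Z)^\kappa$
  with the following property.
  For every $f\in\FFF$, every $\gamma>0$, and every nonempty set $A$ of at most $n$ objects,
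  there is a sequence of $\kappa$ pairs $(x,h)$, with $x\in A$ and $|\gamma h-f(x)|\le\gamma$,
  whose rule satisfies $|g-f|\le10\gamma$ on $A$.
\end{lemma}

Suppose that each act of Winsorization is fined $\lambda>0$.
The \emph{regressor at scale $\lambda$} works as follows,
where $q:=\sqrt{\lambda L}$, $\gamma:=q/n$, and $\psi(u):=\max\{-1,\min\{1,u/q\}\}$.
\begin{enumerate}
\item
  Form all sequences of $\kappa$ pairs $(X_i,[Y_i/\gamma]+a)$,
  where in each pair $Z_i$ is an example in $D_1$
  and $a$ is an integer with $|a|\le2n+1$.
  Their rules are the \emph{experts} $g_1,\dots,g_M$, where $M:=(n(4n+3))^\kappa$.
\item
  Start from the weights $w_j:=1/M$
  and go through the examples $(X_t,Y_t)$ of $D_2$, numbered $t=1,\dots,n$.
  At step $t$, let $T_t(x)$ be the least solution $\tau$ of
  \begin{equation}\label{eq:balance}
    \sum_jw_j\psi(g_j(x)-\tau)=0,
  \end{equation}
  and then multiply each $w_j$ by
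  $1+\frac14\psi(g_j(X_t)-T_t(X_t))\,\psi(Y_t-T_t(X_t))$.
\item
  Draw $t\in\{1,\dots,n\}$ and $U\in(0,1)$ uniformly and independently.
  Output
  \[
    \hat Y:=T_t(X),\qquad Q:=\sqrt{\lambda\max\{\ln(nU),0\}}\le q.
  \]
\end{enumerate}
Let $W(\lambda)$ be the mean of $(Y'-\hat Y)^2$
and $\mu(\lambda)$ the probability of $Y'\ne Y$ for this regressor,
both conditional on the training set.
Set $\phi(u):=\min\{u^2,4q^2\}$ and $\Phi(g):=\int\phi(y-g(x))\,\mathrm{d}P$.

\begin{lemma}\label{lem:fixed}
  For a fixed $\lambda$, and conditionally on $D_0$ and $D_1$,
  with probability at least $1-n^{-4}$,
  \[
    W(\lambda)+\lambda\mu(\lambda)
    \le\min_j\Phi(g_j)+\frac{8q^2\ln(Mn^4)+\lambda}{n}.
  \]
\end{lemma}

\subsection{Choosing the scale}

We will deduce that $W(\lambda)\le R^*_\theta+\eta/2+\lambda(\alpha-\mu(\lambda))$.
So the regret disappears at a scale where $\mu(\lambda)$ reaches $\alpha$.
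We first locate the relevant scales to within a power of $n$.
Since $\mu$ may jump far above $\alpha$, we then mix two neighbouring scales.
\begin{enumerate}
\item
  Set $s:=\lceil5L\rceil$, $b:=\lfloor n/s\rfloor$, and $m:=\lceil2\theta b+4L\rceil$.
  For a block $A$ of $b$ examples, let $r(A)$ be the infimum over $f\in\FFF$
  of the $(m+1)$th largest squared residual of $f$ on $A$.
  Take $s$ disjoint blocks in $D_0$ and set $v:=\eta+\max_Ar(A)$.
\item
  Set $J:=\lceil7\log_2n\rceil$ and $\lambda_j:=2^{-j}nv$, $j=0,\dots,J$.
  Let $\hat\mu_j$ be the average, over the examples in $D_3$,
  of the probability (over $t$ and $U$)
  that the regressor at scale $\lambda_j$ changes the example's label.
\item\label{it:choose}
  If $\hat\mu_j\le5\alpha$ for all $j$, use the regressor at scale $\lambda_J$.
  Otherwise let $j$ be the first index with $\hat\mu_j>5\alpha$.
  If $j=0$, output $\hat Y:=0$ and $Q:=0$.
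  If $j>0$, use scale $\lambda_j$ with probability $p:=5\alpha/\hat\mu_j$
  and scale $\lambda_{j-1}$ with probability $1-p$.
\item\label{it:last}
  Independently, with probability $\alpha$, replace $Q$ by $0$.
\end{enumerate}
Our assumptions on $n$ and $\alpha$ ensure that $m<b$ and $2\kappa\le b$.

We make no claim about the computation time in general.
For a finite $\FFF$, such as a set of trained base regressors,
we can use $\FFF$ itself as the set of experts.
The proofs then apply with $\log_2|\FFF|$ in place of $d$,
and the number of operations is polynomial in $k$ and $|\FFF|$.

\section{Efficiency and Perfect Calibration}

The regressors of \citet{PV} output a regression interval
containing a \emph{selector} $S$ that is perfectly calibrated, $\E(Y'\mid S)=S$.
Such an interval is meant to be much shorter than a prediction interval.
It is natural to want it to contain an efficient prediction as well.
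This cannot be guaranteed, even if the only competitor is one base prediction rule.

\begin{theorem}\label{thm:calibration}
  Let $\mathbf{X}=\R$, $f(x):=x$, and $0<\epsilon\le1/200$.
  For every $k$ and every regressor $\hat Y$
  there is a distribution with $|Y-f(X)|=1$ a.s.\ that has the following property.
  If random variables $Y'$ and $S$ satisfy
  $\Prob(Y'\ne Y)\le\epsilon$ and $\E(Y'\mid S)=S$, then
  \[
    \E|S-\hat Y|\ge\frac12
    \qquad\text{or}\qquad
    \E(Y'-\hat Y)^2>\frac{1}{100\epsilon}.
  \]
\end{theorem}

For this distribution the interval $f(X)\pm1$ always contains the label itself.
So either a valid regression interval containing $\hat Y$
is on average at least a quarter as long as this prediction interval,
or $\hat Y$ is worse than the base prediction by a factor of order $1/\epsilon$.
Large losses from recalibration do occur in practice:
on the Friedman~2 dataset, \citet{PV} report that the root mean squared error
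of Random Forest rises from $6.55$ to $47.3$.

\section{Conclusion}

Once the test label may be Winsorized,
regression estimation needs no assumption beyond IID,
and one combinatorial parameter determines both whether it is possible and at what rate.
The following questions remain open.
\begin{itemize}
\item
  Is $\epsilon_k(\FFF)$ of the exact order $\min\{\dim\FFF/k,1\}$?
  Our bounds differ by logarithmic factors,
  and our constants are too large for practical use.
\item
  Can the same rate be attained by a deterministic regressor,
  or with an exceptional event that does not depend on the test label?
\item
  For classes of infinite dimension, such as the isotonic one,
  what is the best trade-off between $\epsilon$ and $\eta$?
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:examples}}

Fix a point $h$ of a $d$-dimensional wide cube.
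For any set $I$ of coordinates, changing the coordinates in $I$ one at a time
leads to a point of the cube that differs from $h$ exactly on $I$.
Hence $|\FFF|\ge2^d$.
Moreover, $I$ is determined by comparing $f(x_i)$ with the $2d$ thresholds $\gamma(h_i\pm1/2)$.
If $d\ge p$, Sauer's lemma gives $2^d\le(2\e d/p)^p$, and so $d<5p$.

For the second part, let $A_1,A_2,\dots$ enumerate the finite sets of natural numbers,
and let $f_j$ be $10^j$ times the indicator of $A_j$.
The fat-shattering dimension is clearly infinite at every scale.
For any $\gamma$, a nonzero value of $[f_j(x)/\gamma]$ determines $j$.
A two-dimensional wide cube would contain two distinct points
with the same nonzero first coordinate, which is impossible.

For the third part, use the wide cube $\prod_{i=1}^d\{20i,20i+10\}$,
objects $x_1<\dots<x_d$, and $\gamma:=1/(20d+10)$.

\subsection{Proof of Lemma~\ref{lem:compression}}

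By a \emph{line} we mean a line of the integer lattice parallel to a coordinate axis.

\begin{lemma}[\citealp{HMMS,Pabbaraju}]\label{lem:lists}
  Let $H\subseteq\Z^N$ and $\ell\ge1$.
  Suppose that, for every finite nonempty subset $V$
  of a projection of $H$ onto $d+1$ coordinates,
  some line contains between $1$ and $\ell$ points of $V$.
  Then each line in $\Z^N$ can be given a list of at most $\ell$ of its points
  so that each $h\in H$ is on the lists of at least $N-d$ of the $N$ lines through it.
\end{lemma}

\begin{proof}
  We may assume that $N>d$ and, by compactness, that $H$ is finite.
  Fix a nonempty $V\subseteq H$, and call an exponent \emph{large} if it is at least $\ell$.
  We claim that the monomials with at most $d$ large exponents span $\R^V$.

  Let $I$ be a set of $d+1$ coordinates.
  By assumption, the projection $V_I$ can be emptied by repeatedly choosing a line
  with between $1$ and $\ell$ remaining points and deleting those points.
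  Consider a point $w$ deleted with a line in direction $i$.
  By interpolation, there is a polynomial of degree less than $\ell$ in variable $i$
  that equals $1$ at $w$ and $0$ at all other points remaining at that stage.
  These polynomials form a triangular system, so they span $\R^{V_I}$.
  Hence a monomial whose exponents in $I$ are all large
  coincides on $V$ with a combination of monomials having fewer large exponents.
  The claim follows by induction.

  Choose a basis of $\R^V$ among these monomials.
  The basis elements whose $i$th exponent is not large
  are polynomials of degree less than $\ell$ on each line $\Lambda$ in direction $i$.
  Their number is therefore at most the sum of $\min\{\ell,|\Lambda\cap V|\}$ over those lines.
  Summing over $i$,
  \begin{equation}\label{eq:Hall}
    \sum_{\Lambda}\min\{\ell,|\Lambda\cap V|\}\ge(N-d)|V|.
  \end{equation}
  Join a source to each $h\in H$ with capacity $N-d$,
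  each $h$ to the lines through it with capacity $1$,
  and each of these lines to a sink with capacity $\ell$.
  Applying \eqref{eq:Hall} to the set $V$ of points on the source side of a cut,
  we see that each cut has capacity at least $(N-d)|H|$.
  An integral maximum flow defines the lists.
\end{proof}

The conclusion of the lemma is a closed condition on $H$ and the lists,
so taking the lexicographically first system of lists makes it a Borel function of $H$.
Fix $\gamma$ and a Borel linear order on $\mathbf{X}$.
Let $\mathcal{H}:=\{[f/\gamma]:f\in\FFF^0\}$.
As $\FFF^0$ is countable, the constructions below are measurable in $\gamma$ and the data.
On data inconsistent with $\mathcal{H}$ they may follow any fixed convention.

\paragraph{Lists}
Given $t$ objects labelled by some $h\in\mathcal{H}$ and a test object $x$,
let $H$ be the restriction of $\mathcal{H}$ to the distinct objects among these $t+1$,
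taken in increasing order.
Lemma~\ref{lem:lists} applies with $\ell=19$,
since a finite nonempty set that meets each line in $0$ or at least $20$ points is a wide cube.
If $x$ is a training object, output its label.
Otherwise the training labels specify a line in the direction of $x$,
and we output the labels on its list.
Among the $t+1$ ways of choosing which object is the test one, at most $d$ lead to a miss.
So, for IID objects, the output misses $h(x)$ with probability at most $d/(t+1)$.
Pad the output to $19$ distinct integers $u_1(x),\dots,u_{19}(x)$.

\paragraph{Choosing from the list}
Fix the functions $u_a$ and take $t$ new labelled objects.
For each pair $a<a'$ with $|u_a(x)-u_{a'}(x)|\ge10$ we hold a match.
Call an object $z$ \emph{relevant} if $|u_a(z)-u_{a'}(z)|\ge10$
and $h(z)\in\{u_a(z),u_{a'}(z)\}$.
Repeat the previous construction for the relevant training objects and $x$,
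keeping in $H$ only the vectors whose coordinate at each object $z$
is $u_a(z)$ or $u_{a'}(z)$.
Lemma~\ref{lem:lists} now applies with $\ell=1$.
The label that is output wins the match (if none is output, $u_a(x)$ wins).
When $x$ is relevant, the construction uses exactly the relevant objects among all $t+1$.
By the same counting, the probability that $x$ is relevant and $h(x)$ loses
is at most $d/(t+1)$.

Predict the first $u_a(x)$ that loses no match, or $u_1(x)$ if there is none.
If $h(x)$ is on the list and loses no match, the prediction is within $9$ of $h(x)$.
There are $171$ pairs, so for $t:=688d$ the prediction is further than $9$ from $h(x)$
with probability at most $172d/(t+1)\le1/4$.

\paragraph{Compression}
Given $f$ and $A$, choose $f^0\in\FFF^0$ within $\gamma/2$ of $f$ on $A$,
and let $h:=[f^0/\gamma]$; then $|\gamma h-f|\le\gamma$ on $A$.
We have shown that, for every distribution on $A$,
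some sequence of $2t$ objects in $A$ labelled by $h$
gives a prediction within $9$ of $h$ with probability at least $3/4$.
By the minimax theorem, some distribution over such sequences
achieves probability at least $3/4$ at each $x\in A$.
Draw $K$ sequences from it independently, where $K$ is the least odd integer above $8L$.
By Hoeffding's inequality, the median of the $K$ predictions
is further than $9$ from $h(x)$ with probability at most $\e^{-K/8}<1/n$.
So some $K$ sequences work for all $x\in A$.
It remains to set $\kappa:=2tK$ and to let $g$ be $\gamma$ times the median.

\subsection{Proof of Lemma~\ref{lem:fixed}}

Let $g$ be an expert minimizing $\Phi$, and set
\[
  a_t:=\psi(g(X_t)-T_t(X_t)),\qquad b_t:=\psi(Y_t-T_t(X_t)).
\]
The weights stay positive, and by \eqref{eq:balance} they always sum to $1$.
Therefore $\prod_t(1+a_tb_t/4)\le M$.
Let $\E_t$ denote expectation given the examples before step $t$,
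and set $\Delta_t:=\E_tb_t^2-\Phi(g)/q^2$.
Since $(b_t-a_t)^2\le\phi(Y_t-g(X_t))/q^2$,
we have $\Delta_t\le\E_t(2a_tb_t-a_t^2)$.
Also
\[
  \frac{1}{1+a_tb_t/4}
  \le1-\frac{a_tb_t}{4}+\frac{a_t^2}{12}
  \le1-\frac{2a_tb_t-a_t^2}{8}.
\]
Hence the products of the factors $\e^{\Delta_t/8}/(1+a_tb_t/4)$ form a supermartingale,
and $\E\exp(\sum_t\Delta_t/8)\le M$.
By Markov's inequality, with probability at least $1-n^{-4}$,
\begin{equation}\label{eq:prod}
  \frac1n\sum_{t=1}^n\int\min\{(y-T_t(x))^2,q^2\}\,\mathrm{d}P
  \le\Phi(g)+\frac{8q^2\ln(Mn^4)}{n}.
\end{equation}

For $0\le u\le q^2$ we have $\Prob(Q^2\le u)=\e^{u/\lambda}/n$, and so
$\E\min\{u,Q^2\}=u-\lambda(\e^{u/\lambda}-1)/n$.
Since $Q\le q$, it follows that, for all $u\ge0$,
\[
  \E\min\{u,Q^2\}+\lambda\Prob(Q^2<u)\le\min\{u,q^2\}+\lambda/n.
\]
Substitute $u=(Y-\hat Y)^2$, average, and use \eqref{eq:prod}.

\subsection{Proof of Theorem~\ref{thm:conditional} and the upper bound in Theorem~\ref{thm:main}}

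If $\Sigma$ is a sum of independent $[0,1]$-valued random variables and $u>0$, then
\begin{equation}\label{eq:Chernoff}
  \Prob(\E\Sigma>2\Sigma+2u)\le\e^{-u},
  \qquad
  \Prob(\Sigma>2\E\Sigma+u)\le\e^{-u},
\end{equation}
because $\E\e^{-\Sigma}\le\e^{-\E\Sigma/2}$ and $\E\e^{\Sigma}\le\e^{2\E\Sigma}$.
Notice also that $\ln(Mn^4)\le CdL^2$.

\paragraph{The experts}
Condition on $D_0$ and fix one of the scales $\lambda_j$.
For each $f\in\FFF$ there is an expert $g$ such that
\begin{equation}\label{eq:dominate}
  \phi(Y_i-g(X_i))\le\phi(Y_i-f(X_i))+40q^2/n
  \quad\text{for all $Z_i$ in $D_1$}.
\end{equation}
Indeed, the inequality is automatic when $|Y_i-f(X_i)|>2q$.
Apply Lemma~\ref{lem:compression} to the objects of the other examples, if there are any.
The integers it uses are within $2n+1$ of the corresponding $[Y_i/\gamma]$,
so its rule is an expert.
Now \eqref{eq:dominate} follows since $\phi$ is $4q$-Lipschitz.

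Let $\chi$ be a fixed measurable $[0,1]$-valued function of a prediction and an example,
and let $A$ be a fixed set of at least $2\kappa$ positions in $D_1$.
Each expert depends on at most $\kappa$ examples and is independent of the rest.
By \eqref{eq:Chernoff} and the union bound,
with probability at least $1-n^{-4}$ all experts satisfy
\begin{equation}\label{eq:uniform}
  \int\chi(g(x),(x,y))\,\mathrm{d}P
  \le\frac{4}{|A|}\left(\sum_{i\in A}\chi(g(X_i),Z_i)+\ln(Mn^4)\right).
\end{equation}

Set $B:=R^*_\theta+\eta/2$, which may be infinite, and fix $f$ with $R_\theta(f)\le B$.
Then $\Phi(f)\le B+4q^2\theta$.
Apply \eqref{eq:uniform} to the whole of $D_1$,
with $\chi$ indicating a violation of the inequality in \eqref{eq:dominate}.
We obtain an expert with
\[
  \Phi(g)\le B+4q^2\theta+\frac{40q^2+16q^2\ln(Mn^4)}{n}.
\]

\paragraph{A good event}
Write $W_j:=W(\lambda_j)$ and $\mu_j:=\mu(\lambda_j)$.
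Let $E$ be the event that, for every $j$,
the last bound holds, the conclusion of Lemma~\ref{lem:fixed} holds, and
\begin{equation}\label{eq:estimates}
  \mu_j\le2\hat\mu_j+\alpha,\qquad\hat\mu_j\le2\mu_j+\alpha.
\end{equation}
Using \eqref{eq:Chernoff} for $D_3$ as well,
we get $\Prob(E^{\mathrm c}\mid D_0)\le4(J+1)n^{-4}\le n^{-3}$.
Since $q^2=\lambda_jL$ and $C_1$ is large, on $E$ we have
\begin{equation}\label{eq:Lagrange}
  W_j+\lambda_j\mu_j\le B+\alpha\lambda_j,\qquad j=0,\dots,J.
\end{equation}

\paragraph{The mixture}
Let $W$ and $\mu$ be the conditional error and probability of Winsorization
for the regressor obtained in step~\ref{it:choose}.
Suppose that $E$ holds.
If two scales are mixed, $\hat\mu_j>5\alpha$ and \eqref{eq:estimates} give
$2\alpha\le p\mu_j\le11\alpha$, and also $\mu_{j-1}\le11\alpha$.
Thus $\mu\le22\alpha$ and, by \eqref{eq:Lagrange} and $\lambda_{j-1}=2\lambda_j$,
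\[
  W\le B+\lambda_j(2\alpha-p\mu_j)\le B.
\]
If all $\hat\mu_j\le5\alpha$, then $\mu\le11\alpha$ and $W\le\lambda_JL\le vL/n^6$.
If $\hat\mu_0>5\alpha$, then $W=0$.
In summary, on $E$,
\begin{equation}\label{eq:summary}
  W\le\max\{B,vL/n^6\},
  \qquad\text{and}\qquad
  \mu\le22\alpha\ \text{ unless }\hat\mu_0>5\alpha.
\end{equation}

\paragraph{The largest scale is large enough}
Take $s$ disjoint blocks of size $b$ in $D_1$.
The values of $r$ on these blocks and on the $s$ blocks in $D_0$ are IID.
So, with probability at least $1-\binom{2s}{s}^{-1}\ge1-n^{-3}$,
some block $A$ in $D_1$ has $r(A)\le v-\eta$.
Then some function in $\FFF$ has squared residuals at most $v$
on all but $m$ examples in $A$.
Let $g$ be the expert at scale $\lambda_0$ that satisfies \eqref{eq:dominate} for this function.
With probability at least $1-sn^{-4}$, \eqref{eq:uniform} holds for all $s$ blocks
with $\chi(a,(x,y)):=\phi(y-a)/(4q^2)$.
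In this case
\[
  \Phi(g)\le4v+\frac{160q^2}{n}+\frac{16q^2\bigl(m+\ln(Mn^4)\bigr)}{b}
  \le C\lambda_0\left(\theta L+\frac{dL^4}{n}\right),
\]
where $C$ does not depend on $C_1$.
On $E$, Lemma~\ref{lem:fixed} now gives $\mu_0\le\alpha$, and so $\hat\mu_0\le3\alpha$.

\paragraph{The smallest scale is small enough}
Choose $Y''$ with $\Prob(Y''\ne Y)\le\theta$ and $\E(Y''-f(X))^2\le R^*_\theta+\eta$,
and attach a copy of it to each example in $D_0$, independently.
By \eqref{eq:Chernoff} and Markov's inequality,
with probability at least $1-(s+1)n^{-4}$
each block has at most $m$ changed labels
and all $(Y''_i-f(X_i))^2$ are at most $n^5(R^*_\theta+\eta)$.
Then $v\le2n^5(R^*_\theta+\eta)$, and so $vL/n^6\le R^*_\theta+\eta$.

\paragraph{End of the proof}
The exceptional events have total probability at most $3n^{-3}\le k^{-2}$.
Outside them, \eqref{eq:summary} gives $W\le R^*_\theta+\eta$ and $\mu\le22\alpha$.
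Step~\ref{it:last} multiplies the error by $1-\alpha$
and adds at most $\alpha$ to the probability of Winsorization.
This proves Theorem~\ref{thm:conditional}.

For Theorem~\ref{thm:main} we may assume $\dim\FFF\le k$, and we take $\theta=0$.
We already know that $\Prob(Y'\ne Y)\le23\alpha+k^{-2}$.
Bounding $\max_Ar(A)$ by the sum of squared residuals on $D_0$ gives $\E v\le\eta+nR^*$.
We always have $W\le\lambda_0L=nvL$, and $v$ is determined by $D_0$.
Hence, by \eqref{eq:summary} and $\Prob(E^{\mathrm c}\mid D_0)\le n^{-3}$,
\[
  \E W\le B+\left(\frac{L}{n^6}+\frac{L}{n^2}\right)\E v
  \le\left(1+\frac{2L}{n}\right)R^*+\eta.
\]
As $\alpha\ge2L/n$, step~\ref{it:last} reduces this to at most $R^*+\eta$.

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

We use only \eqref{eq:truncated}, which holds for any $Y'$ satisfying \eqref{eq:efficient}.
Take a wide cube $H\subseteq\Z^d$, with its objects $x_1,\dots,x_d$ and its $\gamma$.
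If $d=1$, we can and do choose them so that $H$ consists of two points at distance $10$.
Measure labels in units of $\gamma$ and let $\eta:=0.05$.
Each $h\in H$ is then within $1/2$ of a function in $\FFF$ at all the $x_i$.

For $h\in H$ and a coordinate $i$, let $h^i$ be a nearest point of $H$
that differs from $h$ only in coordinate $i$ and by at least $10$.
Let $G=G(h,i)$ be their distance.
The preimages of a point under $h\mapsto h^i$ that lie on the same side of it
are within $9$ of each other, by minimality.
So this map is at most $20$-to-one.
Below, probabilities of events involving $G$ refer to a uniformly random pair $(h,i)$.

Given distributions $P_h$, $h\in H$, and $\tau>0$,
let $\delta(h,i)$ be the mean of $\min\{(\hat Y-h_i)^2,\tau^2\}$
when the training set comes from $P_h$ and the test object is $x_i$.
Call $(h,i)$ \emph{hard} if the total variation distance
between $P_h^k$ and $P_{h^i}^k$ is at most $1/2$.
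For any prediction, the two truncated losses sum to at least $\min\{G,\tau\}^2/2$.
Hence $\delta(h,i)+\delta(h^i,i)\ge\min\{G,\tau\}^2/4$ for hard pairs, and for each $i$
\begin{equation}\label{eq:two-point}
  \sum_{h\in H}\delta(h,i)\ge\frac1{84}\sum_{h:\,(h,i)\text{ hard}}\min\{G(h,i),\tau\}^2.
\end{equation}
Set $\rho:=\epsilon k/d$.

\paragraph{Small gaps can be hidden by noise}
Under $P_h$, let $X$ be uniform on $\{x_1,\dots,x_d\}$ and let $Y=h_i+\sigma\xi$ when $X=x_i$.
Here $\sigma:=\pi\tau\sqrt{k/d}$,
and $\xi$ is independent of $X$ and has density $\cos^2(\pi u/2)$ on $[-1,1]$.
The derivative of the square root of this density has squared $L_2$ norm $\pi^2/4$.
So the squared $L_2$ distance between the root densities of $P_h^k$ and $P_{h^i}^k$
is at most $k\pi^2G^2/(4\sigma^2d)=G^2/(4\tau^2)$.
This distance dominates total variation, and so all pairs with $G\le\tau$ are hard.

Let $\lambda:=(\sigma+\tau)^2\le18\tau^2k/d$.
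The function $u\mapsto\E\min\{(\sigma\xi-u)^2,\lambda\}$
equals $\sigma^2\E\xi^2+u^2$ for $|u|\le\tau$.
It is nondecreasing in $|u|$ because $\xi$ is symmetric and unimodal.
As $R^*\le\sigma^2\E\xi^2+1/4$, \eqref{eq:truncated} shows that
the average of $\delta(h,i)$ over $i$ is at most $0.3+18\tau^2\rho$.
Together with \eqref{eq:two-point}, this gives
\begin{equation}\label{eq:small}
  \Prob(\tau/2\le G\le\tau)\le336\left(0.3/\tau^2+18\rho\right).
\end{equation}

\paragraph{Large gaps can be hidden at rare objects}
Suppose $d\ge2$, and let $i_0$ minimize $\Prob(G>\tau\mid i)$.
Now let $P_h$ give probability $1/(2k)$ to each $x_i$ with $i\ne i_0$
and the remaining probability to $x_{i_0}$, and let $Y=h_i$ when $X=x_i$.
Each pair with $i\ne i_0$ is hard,
since $x_i$ occurs in the training set with probability at most $1/2$.
As $R^*\le1/4$, \eqref{eq:truncated} with $\lambda=\tau^2$ and \eqref{eq:two-point} give
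\[
  \frac{d-1}{2k}\cdot\frac{\tau^2}{84}\Prob(G>\tau)\le0.3+\tau^2\epsilon,
\]
and so
\begin{equation}\label{eq:large}
  \Prob(G>\tau)\le336\left(\frac{0.3k}{d\tau^2}+\rho\right).
\end{equation}
For $d=1$ and $\tau\ge10$ this is trivially true.

\paragraph{Combining the two cases}
Let $N$ be the least integer with $4^N\ge4k/d$, so that $1\le N\le2\ln(\e k/d)$.
Add up \eqref{eq:small} for $\tau=10\cdot2^j$, $j=1,\dots,N$,
and \eqref{eq:large} for $\tau=10\cdot2^N$.
Since $G\ge10$, we obtain
\[
  1\le0.336+0.252+336(18N+1)\rho.
\]
Therefore $\rho\ge c/\ln(\e k/d)$, as claimed.

\subsection{Proof of Theorem~\ref{thm:calibration}}

Set $B:=1/(100\epsilon)$, $A:=1/(40\epsilon)\ge5$,
$N:=\lceil k/\epsilon\rceil$, and $K:=2(2+\sqrt B)/\epsilon$.
For $\omega\in\{-1,1\}^N$, define $P_\omega$ by $X=KI$ and $Y=X+\omega_I$,
where $I$ is uniform on $\{1,\dots,N\}$.
Suppose that the theorem fails for every $P_\omega$,
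and for each $\omega$ fix $Y'$ and $S$ witnessing this.

Let $g(u):=\omega_i$, where $Ki$ is the possible object nearest to $u$
(with ties broken downwards).
Perfect calibration gives
\[
  \E\bigl((Y'-\hat Y)g(S)\bigr)=\E\bigl((S-\hat Y)g(S)\bigr)<1/2.
\]
When $Y'=Y$ we have $|S-X|\le|S-\hat Y|+|Y'-\hat Y|+1$,
and the right-hand side has mean at most $2+\sqrt B$.
By Markov's inequality, $Y'=Y$ and $g(S)=\omega_I$ with probability at least $1-2\epsilon$.
Let $\psi_A$ be the projection onto $[-A,A]$, so that $|u-\psi_A(u)|\le u^2/(4A)$.
Then
\begin{equation}\label{eq:correlation}
  \E\bigl(\psi_A(Y-\hat Y)\,\omega_I\bigr)<\frac12+\frac{B}{4A}+4A\epsilon=0.7.
\end{equation}

Now average over uniformly random $\omega$.
The test object occurs in the training set with probability at most $\epsilon$,
and this case contributes at least $-A\epsilon=-0.025$
to the left-hand side of \eqref{eq:correlation}.
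Otherwise $\omega_I$ is a fair sign independent of $(X,\hat Y)$.
The conditional mean of $\psi_A(X+\omega_I-\hat Y)\,\omega_I$ is then nonnegative,
and it equals $1$ when $|X-\hat Y|\le A-1$.
Finally,
\[
  \Prob(|X-\hat Y|>A-1)\le\epsilon+\frac{B}{(A-2)^2}\le46\epsilon.
\]
So the average of the left-hand side of \eqref{eq:correlation}
is at least $1-47\epsilon-0.025\ge0.74$, a contradiction.

\end{document}
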